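# MINIMAL WEAKLY APPROACHABLE SETS OF POSITIVE AREA IN 2 × 2 GAMES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $M$ be a $2\times2$ matrix of probability distributions with bounded support in the plane, with means $a,b$ in the first row and $c,d$ in the second. We assume throughout that these four points are not collinear. Players I and II meet in a sequence of engagements. At the $n$th they simultaneously choose probabilities $p_n$ for the first row and $q_n$ for the first column. A point $Y_n$ is drawn from the resulting mixture, and $p_n,q_n,Y_n$ become public. The conditional mean of $Y_n$ is $z(p_n,q_n)$, where

$$z(p,q)=pq\,a+p(1-q)\,b+(1-p)q\,c+(1-p)(1-q)\,d. \tag{1.1}$$

Following Blackwell [1], we call a closed set $S$ *weakly approachable* if, for each $\nu>0$ and all large $N$, player I has a strategy, possibly depending on $N$, under which the average $\bar Y_N$ satisfies

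$$\operatorname{Prob}\{\operatorname{dist}(\bar Y_N,S)>\nu\}<\nu \tag{1.2}$$

whatever II does. We call $S$ *minimal* if, in addition, no proper closed subset of $S$ is weakly approachable. Suppose that a family of closed sets describes weak approachability, in the sense that a set is weakly approachable exactly when it contains a member. Then the family must include every minimal set. The minimal sets therefore show how far such a description can be simplified.

We use the notation of Hou [3]. Thus $R(p)$ is the segment traced by $z(p,\cdot)$, $T(q)$ is the segment traced by $z(\cdot,q)$, and $\Omega^*$ is the convex hull of $a,b,c,d$. The quadrilateral $abdc$ is *strictly convex* if it is convex and no three of its vertices are collinear.

For convex $abdc$, Hou constructed families $\mathcal E_*^m$ of weakly approachable unions of $m$ Lipschitz arcs. He proved that a set is weakly approachable if and only if it contains a limit of such unions ([3], Theorem 5). For certain nonconvex quadrilaterals he showed that single arcs suffice ([3], Theorem 8), as they do in an example of Blackwell. For the other matrices he gave sufficient conditions only.

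Vieille [10] later proved, by means of differential games, that in any finite game every set is weakly approachable or weakly excludable; see [7] for a survey and [8] for partial monitoring. For the stronger notion of approachability there is the characterization of Hou [4] and Spinat [9], which Spinat obtains through minimal sets. These results do not determine the shape of a minimal weakly approachable set. For the games considered here, we know of no earlier example that is not a finite union of arcs.

We show that Hou's passage to the limit can destroy every arc and fill almost the whole quadrilateral. If $abdc$ is strictly convex, there are minimal sets that are Cantor sets with area arbitrarily close to that of $\Omega^*$. In fact, every compact subset of the interior whose projections on the two diagonals are nowhere dense lies in a minimal Cantor set (Theorem 1). For the same matrices, the worst-case number of arcs needed to come within $\nu$ of a weakly approachable set has exact order $\nu^{-2}$ (Theorem 2).

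We then classify all noncollinear matrices. If some $T(\mu)$ is a point, all minimal sets are Lipschitz arcs. In every other case some minimal set has positive area (Theorem 3). Hence the description by single arcs extends to no matrix beyond the types treated by Blackwell and Hou. Finally, all minimal sets are connected if and only if $R(0)$ meets $R(1)$ (Theorem 4).

Two of our tools come from [3]: the tracking of a Lipschitz curve, and the postponed choice between disjoint arcs. Threading a set through a Cantor set of positive area goes back to Osgood [6]. There is also a loose combinatorial analogue in the minimal cutsets of [2], which contain almost all of a Boolean lattice.

REMARK. Put $\bar\omega_N=N^{-1}\sum_1^N z(p_n,q_n)$. Then $E|\bar Y_N-\bar\omega_N|^2=O(1/N)$ uniformly in the strategies ([3], (2.21)). It follows that $S$ is weakly approachable if and only if, for each $\nu>0$ and all large $N$, I can force $\operatorname{dist}(\bar\omega_N,S)\le\nu$. Indeed, if he cannot, backward induction gives II replies $q_n$, depending on $p_1,\dots,p_n$, that force the opposite inequality. She can use them because $p_n$ is determined by I's strategy and the public past. We therefore work only with the sure payoffs (1.1).

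The following example shows the basic device.

EXAMPLE 1. Let $a=(\frac12,0)$, $b=(0,\frac12)$, $c=-b$, $d=-a$. The first row moves the accumulated payoff right or up, and the second moves it left or down. So I can follow a falling staircase, and similarly II can follow a rising one.

Cut the $x$-axis into short intervals $[l,r]$. Over each, draw the staircase that descends along $x=l$ to height $\frac18$, goes right to the midpoint, descends to height $-\frac18$, goes right to $x=r$, and descends again. Call its middle side a *tooth*. Player I stays on the axis for half the game and then follows the staircase over the interval he has reached.

A rising staircase can come up just left of a tooth, cross it at any interior height, and leave just right of it, touching nothing else. As a result, none of the many teeth near the origin can be spared. Theorem 1 repeats this construction on each tooth, with the axes exchanged.

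**2. Preliminary lemmas.** A *state* is a pair $\xi=(\omega,t)$, where $\omega=(x,y)$ is a position and $t\ge0$ is the remaining time. In the game with step $h$, an engagement is played whenever $t\ge h$, and it moves the state to $(\omega+hz(p,q),\,t-h)$. The game of $N$ engagements has step $1/N$ and starts from $\xi_0=(0,0,1)$.

The *cell* of $\xi$ is $\omega+t\Omega^*$. Cells decrease along every play. The *shadow* $\widehat E$ of a set $E$ of states is the union of their cells, and it is compact when $E$ is.

A closed set $E$ of states is *reachable* from $\xi$ if, for each $\nu>0$ and all small $h$, I can force the play from $\xi$ to pass within $\nu$ of $E$. A subset $S$ of the plane is identified with $S\times\{0\}$.

LEMMA 1. *Let $\xi=(\omega,t)$, and let $E,E'$ be closed sets of states.*

(i) *If for each $\nu>0$ there is at least one step $h$ at which I can force the play from $\xi$ within $\nu$ of $E$, then $E$ is reachable from $\xi$. In particular, a closed set is weakly approachable if and only if it is reachable from $\xi_0$.*

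(ii) *If $E$ is reachable from $\xi$, so is the set of those states of $E$ whose cells lie in the cell of $\xi$.*

(iii) *The intersection of a chain of compact sets reachable from $\xi$ is reachable from $\xi$.*

(iv) *If $E$ is reachable from $\xi$, and $E'$ from every state of $E$, then $E'$ is reachable from $\xi$.*

(v) *If a compact plane set $S$ is reachable from $\xi$ and $0<\theta\le t$, then so is $(S-\theta\Omega^*)\times\{\theta\}$, where the difference is that of vectors.*

PROOF. (i) At a much smaller step $h'$, player I holds each action for $\lfloor h/h'\rfloor$ engagements. He reports the mean of II's actions in that block to his strategy for step $h$. Since $z$ is affine in $q$, the actual and simulated states differ by $O(h'/h)$ at the ends of blocks. For the last assertion, note also that a play passing within $\nu$ of $S\times\{0\}$ ends within $O(\nu)$ of $S$.

(ii) The states whose cells lie in the cell of $\xi$ form a compact set containing every play. Points of this set that are close to $E$ are close to its intersection with $E$.

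(iii) Every neighborhood of the intersection contains a member of the chain.

(iv) By (ii) we may take $E$ compact. Choose a finite $\nu$-net in $E$. When the play comes within $2\nu$ of a point of the net, I copies a strategy that leads from that point to within $\nu$ of $E'$. The difference between the actual and simulated states stays constant. If the actual game stops first, the simulated one has less than $2\nu+h$ time left. In either case the error is $O(\nu+h)$.

(v) A play that passes within $\nu<\theta$ of $S\times\{0\}$ was within $O(\nu+h)$ of the stated set at its last state with remaining time at least $\theta$. Q.E.D.

COROLLARY 1. *Every weakly approachable set contains a minimal one, which is a compact subset of $\Omega^*$. If $S$ is minimal and $\varepsilon>0$, there is a $\nu>0$ with the following property: against any strategy that forces $\bar\omega_N$ within $\nu$ of $S$, player II can bring $\bar\omega_N$ within $\varepsilon$ of any prescribed point of $S$.*

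PROOF. The first assertion follows from (ii), (iii) and Zorn's lemma. If the second fails, there are strategies with tolerances $\nu_j\to0$, and points $s_j\to s$ in $S$, such that no play of the $j$th strategy ends within $\varepsilon$ of $s_j$. By (i), $S$ remains weakly approachable when the open disc of radius $\varepsilon/2$ about $s$ is deleted. This contradicts minimality. Q.E.D.

LEMMA 2. *Suppose that $R(0)\cap R(1)=\varnothing$. There is a constant $k$ such that, for every compact plane set $A$ and every $\theta>0$, sets of both the following kinds can be chosen reachable from all states of $A\times\{\theta\}$:*

(i) *a union of at most $k(1+\theta^{-1}\operatorname{diam}A)^2$ disjoint segments of length at most $k\theta$, lying within $k\theta$ of $A$;*

(ii) *a totally disconnected compact set lying within $2k\theta$ of $A$.*

PROOF. (i) Choose a linear functional $\ell$ of norm one, and numbers $v$ and $w>0$, such that $\ell\ge v+w$ on $R(1)$ and $\ell\le v-w$ on $R(0)$. If $|\ell(\omega)+v\theta-u|\le w\theta$, the line $\ell=u$ is reachable from $(\omega,\theta)$. To see this, let I play $p=1$ when the current value of $\ell+vt$ is less than $u$, and $p=0$ otherwise. That value moves toward $u$ with speed at least $w$, and then stays within $O(h)$ of it.

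Take a maximal $w\theta/2$-separated subset $\{\omega_i\}$ of $A$, and distinct numbers $u_i$ within $w\theta/2$ of $\ell(\omega_i)+v\theta$. From each state of $A\times\{\theta\}$, the line $\ell=u_i$ belonging to a nearest $\omega_i$ is reachable. By Lemma 1(ii), we may cut that line down to the disc of radius $k\theta/2$ about $\omega_i$.

(ii) Let $G_1$ be the set just constructed, and $U_1$ its closed $k\theta$-neighborhood. Suppose that $G_n$ is reachable from all of $A\times\{\theta\}$ and has the compact neighborhood $U_n$. Apply (i) to $G_n-\theta'\Omega^*$ with $\theta'$ small. By Lemma 1(iv) and (v), we obtain a finite union $G_{n+1}\subset\operatorname{int}U_n$ of disjoint segments shorter than $1/n$, reachable from all of $A\times\{\theta\}$. Give it a compact neighborhood $U_{n+1}\subset U_n$ whose components have diameter less than $2/n$. By Lemma 1(iii), $\bigcap U_n$ is the required set. Q.E.D.

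**3. Minimal Cantor sets for the strictly convex case.** By a Cantor set we mean a nonempty, compact, totally disconnected set without isolated points.

THEOREM 1. *Let $abdc$ be strictly convex. Let $Z$ be a compact subset of the interior of $\Omega^*$ whose projection on each diagonal, parallel to the other diagonal, is nowhere dense. Then $Z$ is contained in a minimal weakly approachable set that is a Cantor set.*

*In particular, for every $\varepsilon>0$ some minimal weakly approachable Cantor set has area greater than $(1-\varepsilon)\operatorname{area}(\Omega^*)$.*

Full area is impossible, since the only closed subset of $\Omega^*$ with full area is $\Omega^*$, which is not minimal. By Corollary 1, when I approaches such a Cantor set accurately, II can steer the outcome near any point of it that she likes.

We take the diagonals as axes and scale them so that

$$a=(\alpha,0),\quad d=(-\alpha',0),\quad b=(0,\beta),\quad c=(0,-\beta'),\qquad \alpha+\alpha'=\beta+\beta'=1. \tag{3.1}$$

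Put $\kappa=\min(\alpha,\alpha',\beta,\beta')>0$. Then

$$\Omega^*=\{(x,y):-\beta'\tau_0(x)\le y\le\beta\tau_0(x)\},\qquad \tau_0(x)=\min(1+x/\alpha',\,1-x/\alpha). \tag{3.2}$$

Each cell now contains the position of its state. Exchanging $x$ with $y$ and $q$ with $1-q$ gives a game of the same form, with $(\alpha,\alpha')$ and $(\beta,\beta')$ exchanged. So every construction below also has a version with the axes exchanged.

A *falling staircase* is a polygonal line, unbounded at both ends, whose finitely many sides run rightward or downward. In a *rising staircase* they run rightward or upward. The next lemma is a form of Hou's Theorem 1, for each of the two players.

LEMMA 3. (i) *Let $\Gamma$ be a falling staircase and $0\le\theta\le t$. Suppose that, coordinatewise, each point of $\omega+(t-\theta)R(1)$ is at least some point of $\Gamma$, and each point of $\omega+(t-\theta)R(0)$ is at most some point of $\Gamma$. Then $\Gamma\times\{\theta\}$ is reachable from $(\omega,t)$. If $\omega\in\Gamma$, player I can keep the position within $O(h)$ of $\Gamma$ at all times.*

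(ii) *Let $S$ be weakly approachable. Suppose that $S\cap T(0)$ lies strictly to the left of a strip $\Sigma=[x_1,x_2]\times\mathbb R$, and $S\cap T(1)$ strictly to its right. Then $S$ meets every rising staircase contained in $\Sigma$.*

PROOF. (i) The staircase is the zero set of $\varphi=x+y-g(x-y)$ for some $g$ with Lipschitz constant 1. The function $\varphi$ is nondecreasing in both coordinates, and $|\varphi|$ bounds the distance to $\Gamma$. Let I play $p=1$ when $\varphi<0$, and $p=0$ otherwise. The first action cannot decrease $\varphi$ and the second cannot increase it. Hence $\varphi=O(h)$ after the first change of action, and from the start if $\omega\in\Gamma$.

If $p=1$ is played until the remaining time is $\theta$, the position is then within $O(h)$ of $\omega+(t-\theta)R(1)$, where $\varphi\ge0$. So again $\varphi=O(h)$. The case $p=0$ is the same.

(ii) The staircase is the zero set of some $\psi=x-y-g(x+y)$, which is nondecreasing in $x$ and nonincreasing in $y$. It is positive to the right of $\Sigma$ and negative to the left. Let II play $q=1$ when $\psi<0$, and $q=0$ otherwise. As above, the play ends within $O(h)$ of the closed set

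$$\{\psi=0\}\cup\big(T(1)\cap\{\psi\le0\}\big)\cup\big(T(0)\cap\{\psi\ge0\}\big).$$

So $S$ meets this set, and it misses the last two parts. Q.E.D.

Given $l<l'<r'<r$ and $s>0$, put

$$\delta=r-l,\qquad\theta=r'-l',\qquad m=l'+\alpha'\theta .$$

Let $\Gamma$ be the falling staircase through

$$(l,+\infty),\ (l,\beta s),\ (m,\beta s),\ (m,-\beta's),\ (r,-\beta's),\ (r,-\infty). \tag{3.3}$$

Its *tooth* is the side on $x=m$. Let $B$ be the set of states with position on the tooth and remaining time $\theta$. Then

$$\widehat B\subset[l',r']\times[-\beta'(s+\theta),\,\beta(s+\theta)]. \tag{3.4}$$

Let $\Gamma^\circ$ be $\Gamma$ with the points of ordinate in $(-\beta's+\delta,\ \beta s-\delta)$ deleted.

LEMMA 4. *If $l\le x\le r$, $t\ge s+2\delta/\kappa$ and $0\le\varepsilon\le\theta$, then both $\Gamma\times\{\varepsilon\}$ and $B\cup(\Gamma^\circ\times\{\varepsilon\})$ are reachable from $(x,0,t)$.*

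PROOF. Put $t'=t-\theta\ge s+\delta/\kappa$. The segment $(x,0)+t'R(1)$ joins $(x,\beta t')$ to $(x+\alpha t',0)$. Its points with abscissa at most $m$ have ordinate at least $\beta(t'-\delta/\alpha)\ge\beta s$. So each of its points is at least $(l,\beta s)$ or at least $(m,0)$. Likewise each point of $(x,0)+t'R(0)$ is at most $(r,-\beta's)$ or at most $(m,0)$.

By Lemma 3(i), $\Gamma\times\{\theta\}$ is reachable, and from each of its states so is $\Gamma\times\{\varepsilon\}$. A state of $\Gamma\times\{\theta\}$ outside $B$ has ordinate at least $\beta s$ or at most $-\beta's$, and its cell has height $\theta<\delta$. From such a state $\Gamma^\circ\times\{\varepsilon\}$ is reachable, by Lemma 1(ii). Lemma 1(iv) completes the proof. Q.E.D.

PROOF OF THEOREM 1. A *horizontal beam* is a set of states

$$F=\{(x,y_0,\tau(x)):x\in J\},$$

where $\tau$ is positive and continuous on the compact interval $J$. A *frame* for $F$ is a closed rectangle $\rho=J_1\times J_2$ with $J_1\subset J$, such that the ordinates of $\widehat F$ lie in the interior of $J_2$ and

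$$x\in\operatorname{int}J_1,\qquad-\beta'\tau(x)<y-y_0<\beta\tau(x)\qquad\text{for all }(x,y)\in Z\cap\rho. \tag{3.5}$$

Vertical beams and their frames are defined by exchanging the axes.

We shall use the sum theorem for dimension zero: a compact metric space that is a countable union of totally disconnected compact sets is totally disconnected ([5], Chapter II).

For each $n\ge0$ we construct a compact set $E_n$ of states, a totally disconnected compact plane set $D_n$, and finitely many framed beams. They will have the following properties.

(a) $E_n$ is reachable from $\xi_0$ and lies in the union of $D_n\times\{0\}$ and the beams. The shadows $K_n=\widehat E_n$ decrease with $n$.

(b) The frames of stage $n$ are disjoint and cover $Z$. The frame of a beam meets neither $D_n$ nor the shadow of another beam of that stage.

(c) Each frame has two *leads* disjoint from $K_n$. These are polygonal paths running rightward and upward, one from $y=-\infty$ to its lower left corner, and one from its upper right corner to $y=+\infty$. All frames and leads lie in a fixed vertical strip $\Sigma$.

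(1) *The first stage.* For small $\eta<\kappa/4$, take the single beam with

$$y_0=0,\qquad J=[-\alpha',\alpha],\qquad\tau=\max(\eta,\tau_0-\eta).$$

Let $E_0$ be this beam and $D_0=\varnothing$. If I follows the $x$-axis, $t-\tau(x)$ passes from positive to negative values in steps of size $O(h)$. So $E_0$ is reachable.

Put $J_1=[-\alpha'+3\eta,\ \alpha-3\eta]$ and $\Sigma=J_1\times\mathbb R$. By (3.2) and the compactness of $Z$, the rectangle $J_1\times[-1,1]$ is a frame containing $Z$ when $\eta$ is small. Vertical half-lines serve as leads.

A cell of $E_0$ with $\tau_0(x)\ge2\eta$ lies in $(1-\eta)\Omega^*$, so it misses $T(0)$ and $T(1)$. Every other cell lies strictly to one side of $\Sigma$. Since $T(0)\subset\{x\le0\}$ and $T(1)\subset\{x\ge0\}$,

$$K_0\cap T(0)\text{ is strictly left of }\Sigma,\qquad K_0\cap T(1)\text{ is strictly right of }\Sigma. \tag{3.6}$$

(2) *New beams and frames.* Let $F$ be a beam of stage $n$, with frame $\rho=J_1\times J_2$. By symmetry and translation, take it horizontal with $y_0=0$. By (3.5) there is a $\sigma>0$ such that $\tau>3\sigma$ on $J$ and

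$$-\beta'(\tau(x)-3\sigma)\le y\le\beta(\tau(x)-3\sigma)\qquad\text{on }Z\cap\rho .$$

Divide $J$ into finitely many intervals $[l,r]$, each of length $\delta\le\min(\kappa\sigma/4,\ 2^{-n})$, on which $\tau$ varies by at most $\sigma$. Include the ends of $J_1$ among the division points. Choose all division points outside the projection of $Z\cap\rho$, which is possible because that projection is nowhere dense and lies in $\operatorname{int}J_1$.

For each interval choose $l<l'<r'<r$ so that the part of this projection in $[l,r]$ lies in $(l',r')$. Put $s=\min_{[l,r]}\tau-\sigma$ and form the staircase (3.3). Lemma 4 applies to every state of $F$ over $[l,r]$. Moreover $s>2\sigma$, and $s\ge\tau-2\sigma$ on $[l,r]$. The points of $Z\cap\rho$ over $[l,r]$ therefore satisfy

$$l'<x<r',\qquad-\beta's+4\delta\le y\le\beta s-4\delta. \tag{3.7}$$

If $[l,r]\subset J_1$, make $B$ a vertical beam of stage $n+1$, with the rectangle

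$$\rho_B=[l'',r'']\times[-\beta's+2\delta,\ \beta s-2\delta],\qquad l''=\frac{l+l'}2,\quad r''=\frac{r+r'}2 .$$

Since $s+\theta\le\tau$ on $[l,r]$, both $\rho_B$ and $\widehat B$ lie in $\rho$. Since $l'=m-\alpha'\theta$ and $r'=m+\alpha\theta$, (3.4) and (3.7) show that $\rho_B$ is a frame for $B$. The new frames are disjoint and cover $Z$.

Extend the lower lead of $\rho$ along the bottom of $\rho$ to abscissa $l''$, and then upward to $\rho_B$. From the upper right corner of $\rho_B$, go upward to the top of $\rho$, then rightward to the upper lead of $\rho$. The added horizontal pieces miss $K_n$, by (b) and the definition of a frame. The added vertical pieces miss all the staircases built on $F$, because $\Gamma$ meets $x=l''$ only at height $\beta s$, and meets $x=r''$ only at height $-\beta's$. By (3.4), they also miss the shadows of the new beams.

(3) *The remainders.* Call $\Gamma^\circ$ the remainder of $[l,r]$ if $[l,r]\subset J_1$, and call $\Gamma$ its remainder otherwise. Let $A$ be the union of the remainders, cut down to ordinates in $J_2$. This compact set misses the new frames in $\rho$ and the vertical pieces just added.

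By Lemmas 4 and 1(ii), the union of $A\times\{\varepsilon\}$ and the new beams is reachable from each state of $F$, for all small $\varepsilon>0$. By Lemmas 2(ii) and 1(iv), we may replace $A\times\{\varepsilon\}$ by a totally disconnected compact plane set $D(F)$. Taking $\varepsilon$ small, we ensure that $D(F)$ still misses those frames and vertical pieces. By Lemma 1(ii), we may also assume $D(F)\subset\widehat F$. Then $D(F)$ misses every other frame of stage $n$.

Do this for every beam $F$ of stage $n$, and put $D_{n+1}=D_n\cup\bigcup_F D(F)$. Let $E_{n+1}$ consist of those states of $D_{n+1}\times\{0\}$ and of the new beams whose cells lie in $K_n$. By Lemma 1(ii) it is reachable from each state of $E_n$, and hence from $\xi_0$. This gives (a). Properties (b) and (c) follow from the disjointness statements above.

(4) *The limit.* Every play that comes near a state of $E_n$ ends near $K_n$. So each $K_n$ is weakly approachable, and by Lemma 1(iii) so is $K=\bigcap K_n$.

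A frame of stage $n+2$ has sides at most $2^{-n}$, since its parent beam has constant remaining time at most $2^{-n}$. Hence the compact set $Z'$ of points that lie in a frame of every stage is totally disconnected. A point of $K$ outside $\bigcup D_n$ lies in the shadow of a beam of stage $n+1$ for every $n$, and therefore in a frame of stage $n$. Thus $K\subset Z'\cup\bigcup D_n$, and $K$ is totally disconnected by the sum theorem.

Let $S\subset K$ be minimal. For any frame $\rho$, its two leads together with its left and top sides form a rising staircase in $\Sigma$. This staircase can meet $K$ only in $\rho$. By (3.6) and Lemma 3(ii), $S$ meets $\rho$. Every point of $Z$ lies in arbitrarily small frames, and $S$ is closed, so $Z\subset S$.

Suppose that $S$ has an isolated point $e$, at distance more than $3\varrho$ from the rest of $S$. Fix $\theta\in(0,\frac12)$ with $2\theta\operatorname{diam}\Omega^*<\varrho$. Take $\nu<\varrho$ with $2\nu<\theta\operatorname{dist}(T(0),T(1))$, and a strategy, for large $N$, that forces the outcome within $\nu$ of $S$.

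If a play ends within $\nu$ of $e$, consider one of its states with remaining time in $[\theta,2\theta]$. All continuations from that state end within $2\varrho$ of $e$, and hence within $\nu$ of $e$. But the continuations with $q\equiv0$ and $q\equiv1$ end more than $2\nu$ apart. So every play ends within $\nu$ of $S\setminus\{e\}$, which contradicts minimality. Thus $S$ is a Cantor set.

For the assertion about area, take $Z=(C\times C)\cap(1-\eta)\Omega^*$. Here $\eta$ is small, and $C\subset[-1,1]$ is compact and nowhere dense with measure close to 2. Q.E.D.

**4. The number of arcs for the strictly convex case.** Hou's Theorem 5 places a member of some $\mathcal E_*^m$ within $\nu$ of each weakly approachable set, without a bound on $m$. Such a member has at most $m$ components. Part (ii) of the next theorem therefore shows that $m$ may have to be at least a constant times $\nu^{-2}$.

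THEOREM 2. *Let $abdc$ be strictly convex. There are constants $k_1,k_2>0$ such that the following hold for all small $\nu$.*

(i) *The $\nu$-neighborhood of every weakly approachable set contains a weakly approachable union of at most $k_1\nu^{-2}$ segments.*

(ii) *There is a compact weakly approachable set $S_\nu$ such that every weakly approachable set in its $\nu$-neighborhood has at least $k_2\nu^{-2}$ connected components.*

PROOF. (i) Intersect the set with $\Omega^*$, and apply Lemmas 1(v) and 2(i) with $\theta$ a small multiple of $\nu$.

(ii) We use the coordinates (3.1), which affects only the constants. Put $\delta=16\nu$ and $\Delta=8\delta/\kappa$, and assume $\Delta\le\kappa/16$. By following the $x$-axis, I reaches

$$E=[-\alpha'/2,\ \alpha/2]\times\{0\}\times\{\tfrac12\}.$$

A point of $\widehat E$ is the midpoint of a point of the diagonal $ad$ and a point of $\Omega^*$. If it lies on the side $T(1)$, both points lie on that side, so the first is $a$. Its abscissa is then at least $\kappa/2$. Similarly $\widehat E\cap T(0)\subset\{x\le-\kappa/2\}$. By compactness, for small $\nu$ every set within $\nu$ of $\widehat E$ satisfies the condition of Lemma 3(ii) for the strip $|x|\le\kappa/4$.

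Cover $[-\alpha'/2,\alpha/2]$ by intervals $[l,r]=[j\Delta,(j+1)\Delta]$. Over each, form a *large staircase* (3.3), with $[l',r']$ the middle half of $[l,r]$ and $s=\frac14$. Lemma 4 applies, and the states of each $B$ have remaining time $\Delta/2$.

Cover the ordinates of each tooth by intervals $[u,u+\delta]$ with $u\in\delta\mathbb Z$. Over each, form a *small staircase* with the axes exchanged, using the middle half of the interval and $s=\Delta/4$. Lemma 4 applies again, because $\Delta/2=\Delta/4+2\delta/\kappa$. On the tooth $x=m$, the small staircase passes through

$$(+\infty,u),\ \big(m+\tfrac{\alpha\Delta}4,u\big),\ \big(m+\tfrac{\alpha\Delta}4,v\big),\ \big(m-\tfrac{\alpha'\Delta}4,v\big),\ \big(m-\tfrac{\alpha'\Delta}4,u+\delta\big),\ (-\infty,u+\delta), \tag{4.1}$$

where $u+\delta/4\le v\le u+3\delta/4$. In view of (3.4), we cut it down to the abscissae $[l+\Delta/4,\ r-\Delta/4]$.

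Call these cut small staircases, and the sets $\Gamma^\circ$ of the large ones, the *pieces*. Let $S_\nu$ be the intersection of their union with $\widehat E$. It is weakly approachable by Lemmas 1 and 4.

Say that a small piece is *inner* if $[l,r]\subset[-\kappa/4,\kappa/4]$ and $[u,u+\delta]\subset[-\kappa/8,\kappa/8]$. There are at least $k_2\nu^{-2}$ inner pieces. The large pieces lie in $|y|\ge3\kappa/16$. Together with (4.1), this shows that an inner piece is at distance at least $\delta/4$ from every other piece.

Associate with an inner piece the rising staircase through

$$\big(l+\tfrac\Delta8,-\infty\big),\ \big(l+\tfrac\Delta8,u+\tfrac\delta2\big),\ \big(r-\tfrac\Delta8,u+\tfrac\delta2\big),\ \big(r-\tfrac\Delta8,+\infty\big).$$

It stays at distance at least $\delta/2$ from every other piece. A weakly approachable set $S'$ within $\nu$ of $S_\nu$ meets this staircase, by Lemma 3(ii). So $S'$ has a point within $\nu$ of each inner piece. The part of $S'$ within $\nu$ of a given inner piece is at distance at least $\delta/4-2\nu>0$ from the rest of $S'$. Each inner piece therefore accounts for a different component of $S'$. Q.E.D.

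**5. Area in the remaining cases.** Part (i) of the next theorem is essentially Blackwell's example [1] and Hou's Theorem 8. We include its short proof to make the alternative complete.

THEOREM 3. *Let $a,b,c,d$ be noncollinear.*

(i) *If $T(\mu)$ is a point for some $\mu\in[0,1]$, then in suitable affine coordinates the minimal sets are exactly the graphs of the functions $f$ on $[-\mu,1-\mu]$ with $f(0)=0$ and all difference quotients in $[0,1]$.*

(ii) *If no $T(\mu)$ is a point, there is a minimal weakly approachable set of positive area.*

PROOF. (i) Put $Q=q-\mu$. Then

$$z=z(0,\mu)+Q(c-d)+pQ(a-b-c+d).$$

The two vectors in parentheses are independent, so we may take $z=(Q,pQ)$.

If $f$ is smooth, I plays $p=f'(x)$, and $y-f(x)$ changes by $O(h^2)$ at each engagement. By uniform approximation, all the stated graphs are weakly approachable.

Conversely, fix a strategy that forces the outcome within $\nu$ of $S$. Let II play $Q=1-\mu$ for $n$ engagements and $Q=0$ afterward, and then do the same with $Q=-\mu$. As $n$ runs from 0 to $N$, the outcomes are the vertices of a polygonal graph of the stated kind. By the Arzelà–Ascoli theorem, a weakly approachable $S$ contains one of the stated graphs. None of these graphs contains another, so (i) follows.

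(ii) At the four corners of the unit square, the Jacobian $\det(\partial_pz,\partial_qz)$ equals, up to one common sign, the determinants of the consecutive sides of $abdc$. If it never vanishes on the square, the quadrilateral turns strictly the same way at each vertex. It is then strictly convex, and Theorem 1 applies.

Suppose that the Jacobian vanishes at $(\lambda,\mu)$, and put $P=p-\lambda$, $Q=q-\mu$. At that point $\partial_pz\ne0$, because $T(\mu)$ is not a point. So $\partial_qz=\gamma\,\partial_pz$ for some real $\gamma$. By noncollinearity, $a-b-c+d$ is independent of $\partial_pz$. In suitable affine coordinates, therefore,

$$z=(P+\gamma Q,\ PQ). \tag{5.1}$$

Reversing the sign of $P$ or of $Q$ preserves this form, after a reflection of coordinates and a change in the sign of $\gamma$. So we may assume that $P$ and $Q$ can both take every value in $[0,\frac12]$.

(1) *The set.* Fix $P_1\in(0,\frac12)$ with $P_1\ne\gamma/2$. The segment $R^*$ of payoffs with $P=P_1$ lies on the line

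$$x=x_1(y)=P_1+\gamma y/P_1 .$$

The segment $T^*$ of payoffs with $Q=\frac12$ meets this line only at ordinate $P_1/2$. Put $y_0=P_1/4$, $x_0=x_1(y_0)$ and $L=1+|\gamma|$; the last number bounds the horizontal speed. Choose $\theta\in(0,1)$, and then $\delta\in(0,P_1/4)$, so small that the box

$$V=[x_0-3L\theta,\ x_0+3L\theta]\times[y_0,\ y_0+\delta]$$

misses $T^*$, and

$$|\gamma|\delta/P_1\le g/8,\qquad\text{where } g=\theta(\tfrac12-P_1). \tag{5.2}$$

Construct a Cantor set $C\subset[y_0,y_0+\delta]$ by removing, at step $n\ge1$, a central open interval of length $\delta3^{-n}/2$ from each of the $2^{n-1}$ remaining intervals. Its measure is $\delta/2$. Call a removed interval an *odd* or *even gap* according to the parity of $n$. Let $S$ be the union of three compact sets:

$$\begin{aligned}S_1&=\{(x,y)\in V:y\in C\},\\ S_2&=\{(x,y)\in R^*:y\text{ lies in no even gap}\},\\ S_3&=\{(x,y):|x-x_0-g|\le g/4,\ y\text{ lies in }C\text{ or in an even gap}\}.\end{aligned}$$

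Since $S_1\cup S_3\subset V$, the only point of $S\cap T^*$ has ordinate $P_1/2$. By (5.2), the points of $S$ satisfy

$$x\le x_0+g/8\ \text{ in odd gaps},\qquad x\ge x_0+3g/4\ \text{ in even gaps}. \tag{5.3}$$

(2) *$S$ is weakly approachable.* While I plays a constant $P\ne0$, the quantity $x+tP-\gamma y/P$ does not change. While he plays $P=0$, the ordinate does not change.

Let him play $P_1$ until $t=\theta$. If the ordinate is then in an even gap, he switches to $P=\frac12$, and otherwise he continues with $P_1$. From that moment, as soon as the ordinate meets or crosses a point of $C$, he plays $P=0$ to the end. The following statements hold up to errors $O(h)$.

As long as only $P_1$ has been played, $x=x_1(y)-tP_1$. Hence, if I ever changes his action, he first does so with $y\in[y_0,y_0+\delta]$ and $|x-x_0|\le g/8+\theta$. The abscissa then moves by at most $L\theta$. So a play that finishes with $P=0$ ends in $S_1$.

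A play with $P=P_1$ throughout ends in $S_2$. In a play that finishes with $P=\frac12$, the ordinate goes from $y$ to $y'$ within one even gap. The final abscissa is $x_1(y)+g+2\gamma(y'-y)$, so by (5.2) the play ends in $S_3$.

(3) *Every weakly approachable $S'\subset S$ contains $[x_0+g/4,\ x_0+g/2]\times C$.* Suppose that a point $(x^*,y^*)$ of this product is missing. Then $S'$ misses a closed square of some half-side $\varrho$ about it.

For large odd $n$, consider the interval containing $y^*$ that remains after $n$ steps. Its length is at most $\delta2^{-n}<\varrho$. Let $u$ be the midpoint of its central gap, which is even. Let $v>u$ be the midpoint of the central gap of its upper remaining part, which is odd. Both gaps have length at least $4\varepsilon_n$, where $\varepsilon_n=\delta3^{-n-2}/8$.

Fix a smooth nondecreasing function $\chi$, independent of $n$, equal to 0 for $x\le x^*-\varrho$ and to 1 for $x\ge x^*+\varrho$. Put $f=u+(v-u)\chi$. The band

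$$H=\{(x,y):|y-f(x)|\le\varepsilon_n\}$$

misses $S'$. Indeed, its left part runs in an even gap and its right part in an odd gap, so both miss $S$ by (5.3). Its middle part lies in the square.

Since $f'=O(2^{-n})$ and $4^{-n}=o(3^{-n})$, we can fix $n$ so large that

$$0\le f'\le\tfrac12,\qquad|\gamma|\max(f')^2<\varepsilon_n. \tag{5.4}$$

Initially $y=0<f(x)$. Let II play $Q=\frac12$ until $y\ge f(x)$ for the first time, and $Q=f'(x)$ afterward. At the switch $y-f(x)=O(h)$. At each later engagement, whatever $P$ is, $y-f(x)$ changes by

$$hPf'-hf'(P+\gamma f')+O(h^2)=-h\gamma(f')^2+O(h^2).$$

For small $h$, (5.4) shows that the play ends in $H$. If there is no switch, it ends in $T^*\cap\{y\le v\}$. Both sets are closed and miss $S'$, which is a contradiction.

Thus every minimal subset of $S$ has area at least $g\delta/8$. Q.E.D.

**6. The cases $R(0)\cap R(1)\ne\varnothing$ and $R(0)\cap R(1)=\varnothing$.** It remains to decide when minimal sets can be disconnected. The symmetry used in part (i) below generalizes the one in Hou's Corollary 4.

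THEOREM 4. *Let $a,b,c,d$ be noncollinear.*

(i) *If $R(0)\cap R(1)\ne\varnothing$, every minimal weakly approachable set is connected.*

(ii) *If $R(0)\cap R(1)=\varnothing$, every neighborhood of a weakly approachable set contains a totally disconnected minimal set. Some of these have more than one point.*

PROOF. (i) Let $z(0,q_0)=z(1,q_1)$, and put $\pi(p)=pq_0+(1-p)q_1$. Then

$$z(p,\pi(p'))=z(p',\pi(p))\qquad\text{for all }p,p'\in[0,1], \tag{6.1}$$

because both sides are affine in each variable and agree at the four corners. Any two strategies of I can therefore be run side by side with identical payoffs. When they choose $p$ and $p'$, answer the first with $\pi(p')$ and the second with $\pi(p)$.

Suppose that a minimal $S$ is the union of disjoint nonempty compact sets $S_1,S_2$. Take $2\nu<\operatorname{dist}(S_1,S_2)$, and $N$ such that I can force the outcome within $\nu$ of $S$. Let $W_n(A)$ be the set of positions from which he can force the outcome within $\nu$ of $A$ in exactly $n$ engagements of step $1/N$. By (6.1),

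$$\operatorname{dist}\big(W_n(S_1),W_n(S_2)\big)\ge\operatorname{dist}(S_1,S_2)-2\nu>0. \tag{6.2}$$

Now $\omega\in W_{n+1}(A)$ exactly when $\omega+R(p)/N\subset W_n(A)$ for some $p$. A segment is connected, so (6.2) and induction give

$$W_n(S)=W_n(S_1)\cup W_n(S_2).$$

In particular, the origin lies in $W_N(S_i)$ for $i=1$ or $i=2$. One value of $i$ occurs for arbitrarily small $\nu$. By Lemma 1(i), that $S_i$ is weakly approachable, which contradicts minimality.

(ii) Intersect the given set with $\Omega^*$. The first assertion then follows from Lemma 1(iv) and (v), Lemma 2(ii) and Corollary 1.

A weakly approachable single point lies in both $T(0)$ and $T(1)$. There is at most one such point, since otherwise $a,b,c,d$ would be collinear. One of the disjoint weakly approachable segments $R(0)$, $R(1)$ therefore has a neighborhood containing no such point. Apply the first assertion to that neighborhood. Q.E.D.

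REMARK. When $R(0)\cap R(1)=\varnothing$, no $T(\mu)$ is a point. Theorems 3 and 4 then give both a minimal set of positive area and a totally disconnected minimal set. We have obtained the two properties in a single set only for strictly convex $abdc$, and we leave the other matrices of this class open.
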